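# Tight Memory Bounds for Sketching Weak Case–Control Associations in a Secure Enclave

Claude

*Autonomous unpublished manuscript*

## Abstract

The `SkSES` framework of Kockan et al. searches for disease-associated SNPs with a count sketch small enough for a secure enclave. Its analysis treats $n$ independent SNPs of average frequency $\rho$, observed in $m$ cases and $m$ controls. It resolves frequency gaps of order $\epsilon$ with $O(W\log n\log m)$ bits, where $W=\rho n/(\epsilon^2m)$. Known lower bounds for finding a biased coordinate explain the factor $W$. We ask whether the two logarithms are needed as well.

For weak effects, $\epsilon\le m^{-\Omega(1)}$, we settle this up to a constant factor. The answer depends on the order in which the files are read. Suppose that a constant number of passes over the data splits into $R$ runs of equally labeled files, none too short. Under mild size conditions, finding up to $k$ associated SNPs with failure probability $\delta\in[1/n,1/3]$ takes
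$$\Theta\Big(W\log m\,\big(\log(k/\delta)+\log^{(R-1)}n\big)\Big)$$
bits, where $\log^{(r)}$ is the $r$-fold iterated logarithm.

**Results:** In this regime the `SkSES` bound is optimal when $\delta=1/n$. It is also optimal at constant $\delta$ for one pass that reads all cases before all controls. For constant $k$ and $\delta$, each further change of label replaces the dependence on $n$ by its logarithm, and no algorithm gains more. For larger effects, up to $\epsilon=1/8$, we prove that each logarithm is separately necessary for one pass in the cases-first order. Whether their product is necessary there remains open.

## 1 Introduction

A secure enclave lets several institutions pool genomes without revealing them, but it has too little memory to keep a counter for every SNP. Kockan et al. [1] therefore keep a count sketch [2] of the differences between case and control allele counts. The sketch yields a short list of candidates, which a second pass verifies. Theorem 2 of [1] prescribes $O(\log n)$ rows of $O(W)$ counters, each of $O(\log m)$ bits. For a whole genome, the number of rows times the number of bits per counter is in the hundreds, so it matters whether these factors can be avoided.

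For one pass over a worst-case stream with deletions, Jowhari, Sağlam and Tardos [3] showed that heavy hitters require two logarithmic factors. Their instances use entries of geometrically increasing size, whereas the data in [1] are independent samples. On such samples, the lower bounds of Shamir [4] and Braverman et al. [5] for finding a biased coordinate give $\Omega(W)$ bits. Garg et al. [6] treat more general planted structures with several passes. These bounds do not supply the two logarithms.

Another line of work shows that accumulating a sum costs memory at every time scale. It includes the coin problem [7, 8] and the lower bound of Braverman and Zamir [9] for frequency moments. Swartworth, Woodruff and Zhou [10] added a factor $\log(1/\delta)$ to the latter, for one-pass $F_2$ estimation. The closest result to our main lemma is due to Wu, Wang and Deng [11]. In our notation, they bound the trace of the Fisher information of a one-pass, $s$-bit Gaussian mean estimator by $O(m(s+n)/\log m)$. We need a bound that is proportional to $s$ when $s\ll n$, applies to finite changes of the mean, and allows several passes. We take the idea of charging memory across scales from these works.

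Iterated logarithms are known to govern sparse set disjointness with few rounds [12] and coin selection with limited adaptivity [13]. Here the rounds arise inside a single pass. Allele frequencies are unknown, so cases alone cannot show which SNPs deserve attention. An algorithm can narrow its search only after the label changes.

In this paper we prove three lower bounds in the model of [1] and give a cascade of count sketches that matches them for weak effects. To our knowledge, neither the product of the two logarithms on independent samples nor the hierarchy in the number of label changes was known.

## 2 Methods

### 2.1 Setup

Logarithms are natural. We write $\log^{(r)}$ for the $r$-fold iterate of $t\mapsto\max\{1,\log t\}$, and $\log^*n$ for the least $r$ with $\log^{(r)}n=1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Definition 1. Listing the target SNPs.**

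**Input:** There are $m$ case vectors and $m$ control vectors in $\{0,1\}^n$, with all entries independent. Entry $i$ has an unknown mean $x_i$ in the cases and $y_i$ in the controls. Each SNP is either *null* ($x_i=y_i$) or a *target* ($|x_i-y_i|\ge\epsilon$). There are at most $k$ targets. The frequencies of the null SNPs sum to at most $\rho n$, where $\rho\le1$.

**Querying:** Return a list of at most $l$ SNPs that contains all targets with probability at least $1-\delta$. Here $1\le k\le l$.

This is the model behind Theorem 2 of [1], with the sketch error set to a constant fraction of the gap. The list corresponds to the candidates that `SkSES` verifies. Throughout,
$$W=\frac{\rho n}{\epsilon^2m},\qquad N=\lfloor\rho n\rfloor .$$

**Definition 2. Schedules and runs.** A *schedule* fixes an order of the $2m$ vectors in advance and reads them in that order $p$ times. A *run* is a maximal stretch of consecutive reads with the same label. We denote by $R\ge2$ the number of runs over all passes. The schedule is *$b$-regular*, for $b\ge1$, if run $j$ has length at least $2^{1-j}m/b$ for every $j$.

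For example, reading the cases and then the controls $p$ times is $1$-regular, with $R=2p$.

In the lower bounds, an $s$-bit algorithm has $2^s$ states between consecutive vectors. It sees a whole vector at once, knows the time, and has unlimited computation and a free random tape. Its list is a function of the tape and the final state. Our own algorithm reads one entry at a time and stores its random seeds.

### 2.2 What a Small Memory Reveals About One SNP

A set of *cuts* is a subset of $\{0,\dots,2m\}$ containing both endpoints. The *transcript* $\Pi$ consists of the tape, the cuts, and the state at every cut in every pass. It determines the output. We write $P^\Pi$ for its law when the data have law $P$.

Cutting after every vector would give the next lemma without its logarithm. We instead space the cuts at a random scale. At most scales, only a small share of the memory describes vectors that were read about that long ago.

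**Lemma 1.** *Let $m\ge64$ and $0<\eta\le1/8$. Let $\Gamma\subseteq[2m]$ contain $2m$ and have size at most $m^{1/3}$. There is a random set of cuts containing $\Gamma$, whose law depends only on $m,\eta,\Gamma$, with the following property.*

*Let $P$ make all entries independent, with means in $[1/4,3/4]$ for the first $N$ SNPs and mean zero for the others. For $i\in[N]$, let $Q_i$ be obtained from $P$ by changing the mean of each entry of SNP $i$ by at most $\eta$. Then every $p$-pass, $s$-bit algorithm satisfies*
$$\frac1N\sum_{i=1}^N \mathrm{KL}(P^\Pi\,\|\,Q_i^\Pi)\le D(\eta):=\frac{C\eta^2m\,ps}{N\log\min\{1/\eta,m\}}.$$

All proofs are in the Appendix.

### 2.3 Lower Bounds

**Theorem 2.** *Let $m^{-1/2}\le\epsilon\le1/8$, $\delta\le1/3$ and $k\le l\le N/16$. Suppose a $p$-pass, $s$-bit algorithm solves the problem of Definition 1 on some schedule. Then:*

*(i) $ps\ge cW\log(1/\epsilon)\log(k/\delta)$.*

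*If the schedule has $R\le m^{1/3}$ runs, of any lengths, then also:*

*(ii) $ps\ge cW\log(1/\epsilon)\,\log^{(R-1)}(N/l)$;*

*(iii) $ps\ge cW\log m$.*

For (ii), we compare an input with frequencies $(x,y)$ to the two target-free inputs $(x,x)$ and $(y,y)$. A case run adds no evidence against the first, and a control run adds none against the second. We show that one run can therefore raise a log-likelihood ratio from $K$ only to about $(D(\epsilon)+1)e^K$. Both log-likelihood ratios start at zero, and one of them must reach about $\log(N/l)$ before the last run begins.

### 2.4 A Cascade of Count Sketches

The algorithm discards SNPs in stages, as in adaptive sensing [14, 15]. It has one stage for each change of label. Let $T_0=[n]$ and $m_j=\lfloor m/(b2^{j+1})\rfloor$. For $j=1,\dots,R-1$, stage $j$ works as follows.

1. Take the last $m_j$ vectors of run $j$ and the first $m_j$ vectors of run $j+1$. Let $\mathbf F_j$ be the sum of the case vectors among them minus the sum of the control vectors.
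2. Build a fresh count sketch of $\mathbf F_j$, ignoring SNPs outside $T_{j-1}$.
3. Let $T_j$ be the set of SNPs in $T_{j-1}$ whose estimate has absolute value at least $\epsilon m_j/2$.

The output is $T_{R-1}$. The sets $T_j$ are never stored, because membership can be tested by querying the earlier sketches. Each stage removes most of the remaining noise, so the next sketch can be narrower and deeper.

**Theorem 3.** *Consider a $b$-regular schedule with $2\le R\le\log n$ runs. Let $\epsilon\le1/8$, $1/n\le\delta\le1/3$ and $\epsilon^2m\ge Cb2^R\log n$. With suitable widths and depths, the cascade returns exactly the set of targets with probability at least $1-\delta$. The number of bits it uses is*
$$O\Big(bW\log m\,\big(\log(k/\delta)+\log^{(R-1)}n\big)+R(k+\log n)\log n\log m\Big).$$

## 3 Results

### 3.1 Optimal Memory

**Corollary 4.** *Fix $\gamma>0$, $b$ and $p$, and let $n$ be sufficiently large. Assume*
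$$\epsilon\le\tfrac18,\quad \tfrac1n\le\delta\le\tfrac13,\quad k\le l\le\rho n^{1-\gamma},\quad \epsilon^2m\ge\log^2n,\quad W\ge k\log^3n .$$
*The least number of bits needed for Definition 1 is as follows.*

*(a) If $\epsilon\le m^{-\gamma}$ and the schedule is $b$-regular with $R\le\log^*n+1$ runs, it is*
$$\Theta\big(W\log m\,(\log(k/\delta)+\log^{(R-1)}n)\big).$$

*(b) If $\epsilon\le m^{-\gamma}$ and $\delta=1/n$, it is $\Theta(W\log m\log n)$ for every schedule.*

*(c) If $k$ and $\delta$ are constants and the schedule is $b$-regular with $R=\log^*n+1$, it is $\Theta(W\log m)$, with no further condition on $\epsilon$.*

The formula in (a) also holds for larger $R$, where the iterated logarithm equals $1$. The algorithm then ignores the additional runs, and Theorem 2(i) supplies the lower bound.

| Schedule | Passes | Guarantee | Optimal number of bits |
|---|---|---|---|
| Any order | $O(1)$ | $\delta=1/n$ | $\Theta(W\log m\log n)$ |
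| Cases, controls | 1 | $k,\delta$ constant | $\Theta(W\log m\log n)$ |
| Half the cases, controls, remaining cases | 1 | $k,\delta$ constant | $\Theta(W\log m\log\log n)$ |
| Cases, controls | 2 | $k,\delta$ constant | $\Theta(W\log m\log\log\log n)$ |
| Regular, with $\log^*n+1$ runs | 1 | $k,\delta$ constant | $\Theta(W\log m)$ |

Table 1: Consequences of Corollary 4, under its assumptions. The first four rows require $\epsilon\le m^{-\gamma}$. The count sketch bound of [1] matches the first two.

### 3.2 Ranking by the χ² Statistic

The lower bounds also apply to the top-$k$ query of [1]. In our hard instances, every SNP is either identically zero or has both frequencies in $[1/4,3/4]$. Suppose $\epsilon^2m\ge C\log n$. By Hoeffding's inequality, with probability at least $1-n^{-2}$ all null SNPs have $\chi^2=O(\log n)$ and all targets have $\chi^2=\Omega(\epsilon^2m)$. A list containing the $k$ SNPs of largest $\chi^2$ then contains every target. Theorem 2 therefore holds for algorithms that produce such a list with failure probability $\delta\in[1/n,1/4]$.

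## 4 Conclusion

For weak effects and under the conditions of Corollary 4, the count sketch bound of `SkSES` is optimal up to a constant factor at failure probability $1/n$. With a constant number of targets and constant failure probability, its $\log n$ factor can be reduced, and the number of label changes determines exactly how far.

When $\epsilon=m^{-o(1)}$, our bounds match in case (c) of Corollary 4 but not in general. For constant $\epsilon$ and one pass in the cases-first order, the optimum lies between $\Omega(W(\log n+\log m))$ and $O(W\log n\log m)$. We have not closed this gap.

## Appendix

### A. Proofs

In the lower bounds, SNPs outside $[N]$ are identically zero, so the null frequencies sum to at most $\rho n$. We truncate the output if necessary, so that it always has at most $l$ elements. The tape and the cuts are independent of each other and of the instance.

#### Proof of Lemma 1

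Let $h=\lfloor\log_2\min\{1/\eta,\sqrt m\}\rfloor$. Choose $L$ uniformly from $\{2,4,\dots,2^h\}$, and then choose a uniform residue modulo $L$. Cut at every position with that residue, at every position in $\Gamma$, and at $0$. The intervals between consecutive cuts are the *blocks*.

Since $\Pi$ contains the tape and the cuts, each divergence is the average of the divergences given these. Fix the tape. Let $X_1,\dots,X_{2m}$ be the vectors in order. Let $\sigma_u$ be the tuple of the $p$ states at position $u$, so that $\sigma_0$ lists the states in which the passes start. Under $P$, define for $t\le u$
$$a_{t,u,i}=I(X_t[i];\sigma_0,\sigma_u\mid X_{<t}),\qquad a_{t,u}=\sum_{i\le N}a_{t,u,i}.$$
The entries of $X_t$ are independent given $X_{<t}$, so $a_{t,u}\le I(X_t;\sigma_0,\sigma_u\mid X_{<t})$. The chain rule gives
$$\sum_{t\le u}a_{t,u}\le 2ps\qquad\text{for every }u. \tag{1}$$

*Splitting into blocks.* Fix the cuts and $i$. A transcript of positive probability occurs exactly when the data in each block $B=(v,u]$ carry $\sigma_v$ to $\sigma_u$ in every pass. This event is a product of sets $E_B$, and $E_B$ depends only on $(\sigma_v,\sigma_u)$. Let $\Lambda_B$ be the likelihood ratio of $Q_i$ to $P$ on the data in $B$. Then the likelihood ratio of the transcript is $\prod_Br_B$, where
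$$r_B=\frac{Q_i(E_B)}{P(E_B)}=\mathbb E_P[\Lambda_B\mid\Pi]=\mathbb E_P[\Lambda_B\mid\sigma_v,\sigma_u].$$

Suppose the mean of $X_t[i]$ changes from $\mu_t$ to $\mu_t+\eta_t$. Then
$$\Lambda_B=\prod_{t\in B}(1+\xi_t),\qquad \xi_t=\frac{\eta_t(X_t[i]-\mu_t)}{\mu_t(1-\mu_t)}.$$
We have $|\xi_t|\le4\eta\le1/2$ and $|B|\le L\le1/\eta$. Hence all partial products, and also $r_B$, lie in $[e^{-8},e^4]$. Since $\mathbb E_Pr_B=1$,
$$\mathrm{KL}(P^\Pi\|Q_i^\Pi)=\sum_B\mathbb E_P[r_B-1-\log r_B]\le C\sum_B\|r_B-1\|_2^2, \tag{2}$$
where norms are taken in $L^2(P)$.

*One block.* Write $\Lambda_B-1=\sum_{t\in B}\Lambda_{<t}\xi_t$, where $\Lambda_{<t}$ is the product over the earlier positions of $B$. For $t\in B$, the tuple $\sigma_v$ is a function of $(\sigma_0,X_{<t})$, because each pass can be replayed from its starting state. Conditional Jensen and then Pinsker's inequality give
$$\big\|\mathbb E[\Lambda_{<t}\xi_t\mid\sigma_v,\sigma_u]\big\|_2
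\le\big\|\Lambda_{<t}\,\mathbb E[\xi_t\mid X_{<t},\sigma_0,\sigma_u]\big\|_2
\le C\eta\sqrt{a_{t,u,i}}.$$
Put $d=u-t+1$. By the triangle inequality, Cauchy–Schwarz, and $\sum_{d\le L}d^{-1/2}\le2\sqrt L$,
$$\|r_B-1\|_2^2\le C\eta^2\sum_{t:\,1\le d\le L}\sqrt{Ld}\;a_{t,u,i}. \tag{3}$$

*Averaging over scales.* Sum (3) over $i$ and over blocks. Given $L$, a position $u\in[2m]\setminus\Gamma$ ends a block with probability $1/L$. These positions contribute, in expectation, at most
$$C\eta^2\sum_u\sum_{t\le u}a_{t,u}\cdot\frac1h\sum_{j:\,2^j\ge d}\sqrt{d/2^j}\;\le\;\frac{C\eta^2m\,ps}{h}.$$
Here we used (1) and the fact that the geometric sum is less than $4$.

By (1), each $u\in\Gamma$ contributes at most $C\eta^2\sqrt m\,ps$. These terms are absorbed because $|\Gamma|\sqrt m\le m^{5/6}\le Cm/h$. Finally, $h\ge c\log\min\{1/\eta,m\}$, and (2) gives the lemma. □

#### Proof of Theorem 2

The assumption on $\epsilon$ implies $m\ge64$. Put $D=D(\epsilon)$, so that
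$$D\le\frac{Cps}{W\log(1/\epsilon)}. \tag{4}$$

**Part (i).** Take $\Gamma=\{2m\}$. Let $A\subset[N]$ be a uniform set of size $k-1$, and let $I$ be uniform in $[N]\setminus A$. Give all SNPs in $[N]$ frequency $1/2$, except that targets have case frequency $1/2+\epsilon$. Let $\mathsf P$ and $\mathsf Q$ be the laws of $(A,I,\Pi)$ when the target set is $A$ and $A\cup\{I\}$, respectively. Applying Lemma 1 for each $A$ gives $\mathrm{KL}(\mathsf P\|\mathsf Q)\le\frac{16}{15}D$.

Let $E$ be the event that the list contains $A$ but not $I$. Under $\mathsf P$, the index $I$ is independent of the list given $A$, so
$$\mathsf P(E)\ge1-\delta-\frac{l}{N-k+1}\ge\frac35 .$$
Under $\mathsf Q$, given the target set and the list, $I$ is uniform among the $k$ targets. The event $E$ says that $I$ is the only target missed. Thus $\mathsf Q(E)\le\delta/k\le1/3$.

Data processing and Pinsker's inequality now give
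$$\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\max\Big\{\tfrac35\log\tfrac k\delta-\log2,\;2\big(\tfrac4{15}\big)^2\Big\}\ge c\log\tfrac k\delta .$$
With (4), this proves (i). It also shows that $D\ge c$.

**A factorization.** For the other two parts, let $\Gamma$ consist of $2m$ and the positions after which the label changes. Then $|\Gamma|\le R$. Let $\Pi_j$ be the transcript up to the end of run $j$. Let $P_{x,y}$ be the law of the transcript for case frequencies $x$ and control frequencies $y$. Given the tape and the cuts, the product structure in the proof of Lemma 1 yields
$$P_{x,y}(\Pi_j=\pi)=\alpha_j(\pi;x)\,\beta_j(\pi;y). \tag{5}$$
Here $\alpha_j$ is the probability that the case blocks agree with all transitions recorded in $\pi$, and $\beta_j$ is the corresponding probability for the control blocks. We set $\alpha_0=\beta_0=1$.

A case run places no new condition on the controls. So along any transcript, $\beta_j=\beta_{j-1}$ if run $j$ consists of cases, and $\alpha_j=\alpha_{j-1}$ otherwise. This remains true when the run rereads earlier data. All the laws used below have the same support.

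**Part (ii).** Let $x$ be uniform in $\{1/2,1/2+\epsilon\}^N$, and let $I$ be uniform in $[N]$ and independent of $x$. Obtain $y$ from $x$ by switching coordinate $I$ to its other value. Then $y$ is also uniform and independent of $I$.

Consider three laws of $(x,y,I,\Pi)$. The transcript has law $P_{x,y}$ under $\mathsf Q$, law $P_{x,x}$ under $\mathsf P^+$, and law $P_{y,y}$ under $\mathsf P^-$. By (5), the likelihood ratios up to the end of run $j$ are
$$U_j:=\frac{d\mathsf Q}{d\mathsf P^-}=\frac{\alpha_j(\Pi_j;x)}{\alpha_j(\Pi_j;y)},\qquad
V_j:=\frac{d\mathsf Q}{d\mathsf P^+}=\frac{\beta_j(\Pi_j;y)}{\beta_j(\Pi_j;x)}.$$

The quantity $U_j$ is also the likelihood ratio of $P_{x,x}$ to $P_{y,x}$ on $\Pi_j$. Lemma 1, applied for each $x$, and data processing give $\mathbb E_{\mathsf P^+}\log U_j\le D$. The negative part of $\log U_j$ is at most $1/U_j$, which has mean $1$ under $\mathsf P^+$. Markov's inequality and the symmetric argument for $V_j$ give, for all $K>0$,
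$$\mathsf P^+(U_j>e^K)\le\frac{D+1}K,\qquad \mathsf P^-(V_j>e^K)\le\frac{D+1}K. \tag{6}$$

Define an increasing sequence by $K_0=0$ and $K_j=2^{j+2}(D+1)e^{K_{j-1}}$. Let $G_j$ be the event $\max\{U_j,V_j\}\le e^{K_j}$. The event $G_0$ always holds. If run $j$ consists of cases, then $V_j=V_{j-1}$, and (6) gives
$$\mathsf Q(G_{j-1}\setminus G_j)\le\mathsf Q\big(V_j\le e^{K_{j-1}},\,U_j>e^{K_j}\big)\le e^{K_{j-1}}\,\mathsf P^+(U_j>e^{K_j})\le2^{-j-2}.$$
For a control run, the same bound follows using $\mathsf P^-$. Summing over $j$ gives $\mathsf Q(G_{R-1})\ge3/4$.

Suppose the last run consists of cases; the other possibility is symmetric. Then $V_R=V_{R-1}$. Under $\mathsf P^+$ the list is independent of $I$. Hence
$$\frac23-\frac14\le\mathsf Q(I\text{ is listed},\,G_{R-1})\le e^{K_{R-1}}\,\mathsf P^+(I\text{ is listed})\le e^{K_{R-1}}\frac lN .$$
It follows that $\log(N/l)\le K_{R-1}+1$.

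To unwind the recursion, put $\tau_1=16(D+1)$ and $\tau_{j+1}=e^{\tau_j}$, so that $\tau_j\ge2^{j-1}\tau_1$. We have $K_1=\tau_1/2$. If $K_j\le\tau_j/2$, then
$$K_{j+1}\le2^{j-1}\tau_1e^{\tau_j/2}\le\tau_je^{\tau_j/2}\le\tau_{j+1}/2,$$
because $\tau_j\ge16$. Thus $N/l\le\tau_R$, and so $\log^{(R-1)}(N/l)\le16(D+1)$. Since $D\ge c$, inequality (4) proves (ii).

**Part (iii).** We combine Lemma 1 with the chaining argument that Bar-Yossef et al. [16] used for $\ell_\infty$ estimation. Let $H^2(P,Q)=1-\sum\sqrt{PQ}$ be the squared Hellinger distance. Recall that $H$ is a metric, that $H^2\le\mathrm{KL}$, and that total variation distance is at most $\sqrt2H$.

Let $q=\lceil\sqrt m\rceil$, $\eta=\epsilon/q$ and $G=\{1/2+a\eta:0\le a<2q\}$. Choose $(x,I)$ uniformly from $G^N\times[N]$, conditioned on $x_I$ lying in the lower half of $G$. Put $x^a=x+a\eta e_I$ for $0\le a\le q$, and let $y=x^q$.

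Each pair $(x^a,I)$ has density at most $2$ with respect to the uniform law on $G^N\times[N]$. Apply Lemma 1 with the case and control means both raised by $\eta$. For $a<q$ it gives
$$\mathbb E\,H^2(P_{x^a,x^a},P_{x^{a+1},x^{a+1}})\le2D(\eta).$$
By the triangle inequality and Cauchy–Schwarz,
$$\mathbb E\,H^2(P_{x,x},P_{y,y})\le2q^2D(\eta).$$

By (5) and the inequality $\beta_R(\pi;x)+\beta_R(\pi;y)\ge2\sqrt{\beta_R(\pi;x)\beta_R(\pi;y)}$,
$$\sum\sqrt{P_{x,x}P_{y,x}}+\sum\sqrt{P_{x,y}P_{y,y}}\ge2\sum\sqrt{P_{x,x}P_{y,y}} .$$
The second sum is at most $1$. Therefore $H^2(P_{x,x},P_{y,x})\le2H^2(P_{x,x},P_{y,y})$.

Under $P_{y,x}$, the SNP $I$ is a target and is listed with probability at least $2/3$. Under $P_{x,x}$, it is listed with average probability at most $2l/N\le1/8$. The expected total variation distance thus exceeds $1/2$, which gives
$$\frac18\le\mathbb E\,H^2(P_{x,x},P_{y,x})\le4q^2D(\eta)\le\frac{Cps}{W\log m}.$$
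This proves (iii). □

#### Proof of Theorem 3

Regularity ensures that the stages occupy disjoint stretches of reads. The $2m_j$ vectors of one stage are distinct. Different stages may reread the same vectors, and we use no independence between their data. We may assume $k\le n$.

*The data.* We have $m_j\ge m/(b2^{j+2})$. Put $Z_j=2^{j+4}bW+3\log n$. We claim that, with probability at least $1-\delta/2$, for all $i$ and $j$,
$$|\mathbf F_j[i]-\mathbb E\mathbf F_j[i]|\le\frac{\epsilon m_j}8,\qquad
\sum_{i\text{ null}}\frac{\mathbf F_j[i]^2}{(\epsilon m_j)^2}\le Z_j. \tag{7}$$
By Hoeffding's inequality, each instance of the first condition fails with probability at most $2e^{-\epsilon^2m_j/64}\le n^{-4}$.

For the second condition, let $Y_i=\min\{1,\mathbf F_j[i]^2/(\epsilon m_j)^2\}$ for null $i$. These variables are independent and lie in $[0,1]$. Their means sum to at most $\mu=2\rho n/(\epsilon^2m_j)\le2^{j+3}bW$. Hence $\mathbb Ee^{\sum Y_i}\le e^{2\mu}$, and $\Pr[\sum Y_i>Z_j]\le n^{-3}$. Under the first condition, the minimum in $Y_i$ has no effect. The total failure probability is at most $2R/n^3\le\delta/2$. Fix data satisfying (7).

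*One sketch.* We recall the analysis of [2]. Suppose the null part of the sketched vector has squared norm at most $Z(\epsilon m_j)^2$, and let the width be at least $64k+1024Z$. Use pairwise independent hash functions for buckets and signs.

In one row, a given SNP collides with a target other than itself with probability at most $1/64$. By Chebyshev's inequality, the other null SNPs contribute more than $\epsilon m_j/4$ in absolute value with probability at most $1/64$. With $d$ independent rows, the probability that at least half of them err by more than $\epsilon m_j/4$ is at most $2^d32^{-d/2}\le e^{-d}$. Otherwise, (7) shows that the median estimate classifies the SNP correctly.

An accurate row has a counter value of magnitude at most $2m$. The guarantee therefore survives if counters are kept modulo $4m+1$ and decoded into $[-2m,2m]$. Each counter takes $O(\log m)$ bits.

*The cascade.* Let $z=\log(k/\delta)$ and $u_j=\log^{(R-j)}n$, so that $u_{j+1}\le e^{u_j}$. Put $\phi_0=1$ and $\phi_j=3^{-j}e^{-u_j}$ for $j\ge1$. Stage $j$ has depth
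$$d_j=\lceil z+u_j+2j+2\rceil .$$
Its width $w_j$ is the least power of two that is at least $64k+1024\phi_{j-1}Z_j$.

Call stage $j$ *sound* if the null part of $\mathbf F_j$, restricted to $T_{j-1}$, has squared norm at most $\phi_{j-1}Z_j(\epsilon m_j)^2$. This depends only on the hash functions of earlier stages. Stage 1 is sound by (7). Given earlier hash functions for which stage $j$ is sound, each SNP of $T_{j-1}$ is misclassified with probability at most $e^{-d_j}$. Consequently:

- Stage $j$ loses a target with probability at most $ke^{-d_j}\le\delta e^{-2j-2}$.
- If $j<R-1$, then by (7) and Markov's inequality, stage $j+1$ is unsound with probability at most $e^{-d_j}/\phi_j\le\delta e^{-2}(3/e^2)^j$.
- If $j=R-1$, some null SNP survives with probability at most $ne^{-d_j}\le\delta e^{-4}$.

Over all stages, these probabilities sum to less than $\delta/2$.

*Space.* Every $d_j$ is $O(\log n)$. The terms $64k$ and $3\log n$ in the widths therefore account for $O(R(k+\log n)\log n)$ counters. The remaining counters number at most
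$$CbW\Big(d_1+\sum_{j=1}^{R-2}(2/3)^je^{-u_j}d_{j+1}\Big)=O\big(bW(z+u_1)\big),$$
because $e^{-u_j}d_{j+1}\le z+2j+6$. All widths are $O(n)$, so the hash seeds take $O(R\log^2n)$ bits. A membership test needs $O(\log n\log m)$ bits of workspace. Adding these terms proves the theorem. □

#### Proof of Corollary 4

For large $n$ and $R\le\log^*n+1$, the assumptions imply those of Theorems 2 and 3. The condition $W\ge k\log^3n$ absorbs the second term of Theorem 3. Since $N/l\ge n^\gamma/2$, we have $\log^{(r)}(N/l)=\Omega_\gamma(\log^{(r)}n)$ uniformly in $r\ge1$. If $\epsilon\le m^{-\gamma}$, then $\log(1/\epsilon)\ge\gamma\log m$.

Part (a) now follows from Theorem 2(i), (ii) and Theorem 3. Part (c) follows from Theorem 2(iii) and Theorem 3. The lower bound in (b) is Theorem 2(i). For the upper bound in (b), use one count sketch of all the data, as in [1]. It does not depend on the order, and the preceding analysis applies with a single stage and $m_1=m$. □
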